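# ExpediteHedge: Active Learning meets Delayed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when every label arrives for free after a delay of $D$ rounds, and the learner may pay for a test that reveals a label at once. With $N$ experts, the best of which makes at most $L$ mistakes, we show that $O(\sqrt{L\ln N})$ tests recover the regret of undelayed Hedge, up to a constant factor, whenever $D\le\sqrt{L/\ln N}$. This count is optimal, is independent of the horizon, and needs no assumption on the experts' predictions. More generally, we determine the minimax regret as a function of the delay, test budget, loss level and horizon, up to a logarithm in one term whose lower bound needs many experts. We also show that a learner with no tests can remove the multiplicative cost of delay by moving a few examples to the front of the queue, and we find the optimal rate for that problem.

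## 1. Introduction

Hedge predicts almost as well as the best of $N$ experts. If that expert makes at most $L$ mistakes in $M$ rounds, the regret is $O(\sqrt{L\ln N}+\ln N)$. The guarantee assumes that each label is seen immediately.

Kumar, Abernethy and Saligrama (2022) asked how many labels must be bought to keep this guarantee. Their algorithm ActiveHedge buys $\tilde O(\zeta L)$, provided that the prediction matrix is $\zeta$-compact and that a short *burn-in* may play some examples out of turn.

Their motivating example is a vaccination campaign. A patient's reaction can be learned by an expensive test, or by waiting some months. Their formal model keeps only the test, so a label that is not bought is never seen. In the example, as in lending or fraud detection, the fee buys an *earlier* label.

Waiting looks unhelpful at first, because a delay of $D$ multiplies adversarial regret by $\sqrt D$. We show that waiting and testing together are far stronger than either alone.

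**Theorem 1.1** (Informal). *Suppose that $L\ge\ln N$ and that labels arrive for free after $D$ rounds. Expected regret $O(\sqrt{L\ln N})$ is achievable*

1. *on any matrix, with $O(\sqrt{L\ln N})$ tests, if $D\le\sqrt{L/\ln N}$;*
2. *on any matrix, with $O\big(M\sqrt{\ln N/L}+\min\{D\ln N,L\}\big)$ tests, for every $D$;*
3. *on a $\zeta$-compact matrix, with burn-in $\tilde O(\zeta)$ and $\tilde O(\zeta)+O\big(\zeta\sqrt{L\ln N}+\min\{D\ln N,L\}\big)$ tests, for every $D$.*

*Once $D$ and $L/\ln N$ exceed a constant, $\Omega(\sqrt{L\ln N}+\min\{D\ln N,L\})$ tests or fast-forwards are necessary.*

These bounds are points on a full trade-off between regret and tests, given in Theorems 3.1 and 3.2. Choosing the tests actively matters. In case 1, tests placed by independent coins of a common bias would have to number $\Omega(M\sqrt{\ln N/L})$.

**Theorem 1.2** (Informal). *In the worst case, fast-forwarding $B$ examples without testing any of them is worth as much as $B$ tests, up to constant factors and an additive regret of $\Theta(D)$.*

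**Waiting vs. Testing.** Take two experts and $D=\sqrt M$. Waiting alone gives regret $\Theta(M^{3/4})$, and so do $\sqrt M$ tests alone. Together they give $\Theta(\sqrt M)$, although each window of $D$ rounds contains about one test.

One test cannot estimate the missing losses, but it can do something else. Let $x_t\in\{-1,0,1\}$ be the difference between the two experts' losses in a window. Test one uniformly random round, and follow its winner for the rest of the window. The expected gain over the even mixture is

$$\frac1{2D}\sum_{s<t}x_sx_t=\frac{(\sum_t x_t)^2-\sum_t x_t^2}{4D}.$$

Freezing Hedge with rate $\eta$ during the window costs $O(\eta(\sum_t x_t)^2)$. So the test earns the most on the very windows where delay costs the most. Our main technical step makes this cancellation work for $N$ experts, and for windows so long that Hedge's weights change completely within them.

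**Related Work.** The two resources are well understood separately. Delay alone gives regret of order $\sqrt{MD\ln N}$ (Weinberger & Ordentlich, 2002; Joulani et al., 2013). A budget of $Q$ labels alone gives $M\sqrt{\ln N/Q}$ (Cesa-Bianchi et al., 2005). Kumar et al. (2022) and Castro et al. (2023) save labels on favorable instances, without free labels.

Several papers give a delayed learner other powers. Flaspohler et al. (2021) use hints for the missing losses, with bounds that accumulate the hint error over all rounds. Ryabchenko et al. (2025) let the learner choose which delayed labels to keep, but not hasten them. Shamir & Szlak (2017) and Bernasconi et al. (2025) reduce the cost of delay when the sequence is shuffled throughout, whereas Theorem 1.2 moves few examples. Russo et al. (2024) and Di Gregorio et al. (2026) offset Hedge's variance with a few probes, and obtain a term $M\ln N/Q$ that also appears here. Their probes are answered *before* the prediction, and there is no delay.

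Our algorithm borrows several ideas. Its update is a form of Prod (Cesa-Bianchi et al., 2007), mixed toward a fixed distribution as in Herbster & Warmuth (1998) and Fang et al. (2020). Its analysis moves the comparator by a martingale tilt of the kind used in stochastic localization (Eldan, 2013). Its screening step combines Hart's minimax argument for calibration (see Foster & Vohra, 1998) with a trade-off between mistakes and abstentions (Sayedi et al., 2010). Isolating a difficult region whose size is proportional to the best error is also central to Hanneke (2025), in the i.i.d. setting.

## 2. Notation, Setting, and Background

The experts' predictions $\mathbf X\in[K]^{M\times N}$ and the labels $y\in[K]^M$ are fixed before play. Expert $j$ has loss $\ell_t(j)=\mathbb 1[X_{t,j}\ne y_t]$. A prediction $\hat y_t\in\Delta_K$ has loss $1-\hat y_t(y_t)$, so a mixture $p\in\Delta_N$ of experts has loss $\langle p,\ell_t\rangle$. We write $b$ for a best expert, $L^*$ for its total loss, and $\mathrm{REG}$ for the learner's total loss minus $L^*$.

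Throughout, $N\ge2$ and $d=\lfloor\log_2N\rfloor$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1. Basics: Hedge with Delays or Few Labels

We use three standard facts (Cesa-Bianchi & Lugosi, 2006; Cesa-Bianchi et al., 2005). They hold on any sequence of $n$ rounds.

- **(H1)** Hedge with rate $\eta$ has regret at most $\ln N/\eta+\eta n/8$. Hence $D$ copies used in rotation have regret at most $D\ln N/\eta+\eta n/8$.
- **(H2)** If each label is seen independently with probability $q$, importance-weighted Hedge has expected regret at most $\ln N/\eta+\eta n/(2q)$.
- **(H3)** If $L^*\le L$, suitably tuned Hedge has regret at most $\sqrt{2L\ln N}+\ln N$.

### 2.2. Prediction Matrix Compactness

Let $\mathrm{PoC}(V)$ be the set of examples on which the experts in $V$ are not unanimous. The matrix is *$\zeta$-compact* if $|\mathrm{PoC}(V)|\le\zeta\max_{j,j'\in V}|\mathrm{PoC}(\{j,j'\})|$ for all $V$. Only Corollary 3.3(c) uses this notion, through the following result.

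**Theorem 2.1** (Kumar et al., 2022, Lemma A.9 and the proof of Theorem 3.1). *Let $\mathbf X$ be $\zeta$-compact, with $L^*\le L$ and $1\le L\le M/(10\zeta)$. Phase I of ActiveHedge plays and tests $O(\zeta\ln(NM)\ln M)$ examples. With probability at least $1-1/M$, it returns a set $V\ni b$ with $|\mathrm{PoC}(V)|\le20\zeta L$.*

### 2.3. Online Active Learning with Delayed Labels

The learner plays each example once, one per step.

1. During an initial burn-in it may *fast-forward* to any unplayed example. It then plays the rest in their given order.
2. Directly after each prediction it may *test*, which reveals that label.
3. The label played at step $k$ is revealed for free just before step $k+D$, where $1\le D\le M$.

Thus $D=1$ is full information, and $D=M$ is the model of Kumar et al. A learner has *budgets $(Q,B)$* if, whenever $L^*\le L$, it makes at most $Q$ tests and $B$ fast-forwards in expectation. All parameters are known to the learner.

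For $n\ge d$ and $S\ge0$, define $H(n)=\min\{D,n/d\}$ and

$$F(n,S)=\sqrt{nd}+\min\left\{\sqrt{nd\,H(n)},\ \ \frac{nd}{S}+d\sqrt{\frac{nH(n)}{S}}\right\},$$

where division by zero gives $\infty$. Directly from the definition,

$$F(n,S)\le2n,\qquad F(cn,S/c')\le cc'F(n,S)\quad\text{for }c,c'\ge1.\tag{1}$$

## 3. Algorithm and Performance Guarantee

### 3.1. An Overview of ExpediteHedge

ExpediteHedge has two components. **Screen** either predicts a label or *passes* the example, written $\bot$, to the next component, which must predict it in the same step. Screen has small regret on the examples it keeps. The number it passes depends on $L$ and not on $M$.

For an action $z\in[K]\cup\{\bot\}$, a label $y$ and a parameter $\Gamma\ge4$, put

$$r_{t,j}(z,y)=\mathbb 1[z\ne\bot]\big(\mathbb 1[z\ne y]-\mathbb 1[X_{t,j}\ne y]\big),\qquad v_{t,j}(z,y)=\mathbb 1[z=\bot]\Big(\tfrac1{2\Gamma}-\mathbb 1[X_{t,j}\ne y]\Big).$$

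> **Algorithm 1: Screen$(\Gamma,\tau)$**, where $\tau\ge1$
>
> Start with $w_j=w'_j=1$ for all $j$. In round $t$:
>
> 1. By linear programming, find a distribution $\mu$ on $[K]\cup\{\bot\}$ such that, for every $y\in[K]$,
> $$\mathbb E_{z\sim\mu}\sum_j\Big(w_j(\Gamma/2)^{r_{t,j}(z,y)}+w'_je^{v_{t,j}(z,y)}\Big)\le\sum_j(w_j+w'_j).$$
> 2. Draw $z_t\sim\mu$. Predict $z_t$, or pass if $z_t=\bot$.
> 3. With probability $1/\tau$, test $y_t$, multiply each $w_j$ by $(\Gamma/2)^{r_{t,j}(z_t,y_t)}$, and multiply each $w'_j$ by $e^{v_{t,j}(z_t,y_t)}$.
>
> The *waiting version* makes no tests. It rotates among $D$ copies, each updated on all of its rounds using the free labels. For this version we set $\tau=D$.

**AnchoredHedge** handles the passed examples. Free labels determine an anchor distribution for each block of $D$ rounds. Tests push the weights away from the anchor, and a small drift pulls them back.

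> **Algorithm 2: AnchoredHedge$(\eta,q)$**, where $0<2\eta\le q\le1$
>
> Set $\beta=2\eta^2/q$ and $\lambda=\eta/(1+\beta D)$. At the start of block $i$, set
> $$\pi(j)\propto\exp\big(-\lambda\cdot[\text{loss of } j\text{ on blocks } i-2,i-4,\dots]\big)$$
> and $p\leftarrow\pi$. In each round $t$ of the block:
>
> 1. Predict with $p$. Draw $Z_t\sim\mathrm{Bernoulli}(q)$, and test if $Z_t=1$.
> 2. Set $p'(j)=p(j)\big(1+\frac{\eta Z_t}{q}(\langle p,\ell_t\rangle-\ell_t(j))\big)$.
> 3. Set $p\leftarrow(p'+\beta\pi)/(1+\beta)$.

All labels of block $i-2$ have arrived when block $i$ begins. ExpediteHedge runs one or two screens followed by AnchoredHedge. When one of the two resources is too scarce to help, the last stage is (H1) or (H2) instead. Appendix B gives the parameters.

### 3.2. Regret and Label Guarantees

**Theorem 3.1.** *Let $d\le L\le M$ and $0\le Q\le M$. Put $T=\min\{D,M/Q\}$ and $\kappa=QT/(L+dT)$. ExpediteHedge has budgets $(Q,0)$ and does not need to see $\mathbf X$ in advance. On every sequence of at most $M$ examples with $L^*\le L$,*

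$$\mathbb E\,\mathrm{REG}\lesssim F(L,Q)+\frac{dT}{\ln(2+\kappa)}.$$

**Theorem 3.2.** *Let $d\le L\le M$ and $S=Q+B$. For every learner with budgets $(Q,B)$, even one given $\mathbf X$ in advance, there is a binary instance with $L^*\le L$ on which*

$$\mathbb E\,\mathrm{REG}\gtrsim F(L,S).$$

*For this bound, $S$ need only count tests and fast-forwards among the first $L$ examples. If $S\ge d$ is an integer and $N>4S$, there is also an instance on which*

$$\mathbb E\,\mathrm{REG}\gtrsim F(L,S)+\frac{d\min\{D,M/S\}}{\ln(2+S/d)}.$$

The term $F(L,Q)$ is the cost of noise, and it is tight up to constants for all parameters. The second term is the cost of finding a good expert, and it is present even without noise.

For $B=0$ the minimax regret is therefore $\asymp F(L,Q)$ whenever $D\le\sqrt{L/d}$. The same holds for every $D$ when $L=M$, by Lemma B.1. For $d\le Q<N/4$ the two theorems differ only inside the logarithm, and they match up to constants when $\kappa\ge(Q/d)^{\Omega(1)}$. We leave open the exact logarithm for smaller $\kappa$, and the size of the second term outside this range of $Q$.

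**Corollary 3.3.** *For $d\le L\le M$, expected regret $O(\sqrt{Ld})$ is achievable*

- *(a) with $B=0$ and $Q=\sqrt{Ld}$, if $D\le\sqrt{L/d}$;*
- *(b) with $B=0$ and $Q=M\sqrt{d/L}+\min\{Dd,L\}$;*
- *(c) with $B\lesssim\zeta\ln(NM)\ln M$ and $Q\lesssim B+\zeta\sqrt{Ld}+\min\{Dd,L\}$, if $\mathbf X$ is $\zeta$-compact.*

*Conversely, for every $C$ there is $c>0$ such that, if $H(L)\ge1/c$, guaranteeing expected regret $C\sqrt{Ld}$ on all matrices requires $Q+B\ge c(\sqrt{Ld}+\min\{Dd,L\})$. With no burn-in and tests placed by independent coins of bias $q$, it requires $qM\ge cM\sqrt{d/L}$.*

Part (b) includes $D=M$. So the remark in Section 2.3 of Kumar et al., that $\Omega(M)$ labels are needed without a burn-in, does not hold when $d\ll L\ll M$.

The upper bounds rest on the following guarantee.

**Theorem 3.4.** *On any fixed sequence of losses in $[0,1]^N$, AnchoredHedge satisfies*

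$$\mathbb E\,\mathrm{REG}\le G:=2\eta L^*+\frac{4\ln N}{\eta}+\frac{8\eta D\ln N}{q}.$$

*Moreover, $\mathrm{REG}\le G+\frac2\eta\ln\frac1\rho$ with probability at least $1-\rho$.*

In (H2), the sampling variance $1/q$ is paid on every round. Here it is paid on only $O(D\ln N)$ rounds, however long the sequence is.

The proof compares the learner with a random distribution that has a fixed mean and is driven by the learner's own coins. Since the losses are fixed, this does not change the comparator's expected loss. The sampling noise then *multiplies* the divergence between learner and comparator instead of adding to it, and the drift toward the anchor cancels the multiplier.

Like Kumar et al., we assume that the labels are fixed in advance. Some such assumption is necessary.

**Proposition 3.5.** *Let $N=2$ and $B=0$. If labels may depend on which earlier rounds were tested, every learner can be forced to have $\mathbb E\,\mathrm{REG}\gtrsim\min\{\sqrt{MD},\,M/\sqrt{Q+1}\}$.*

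Against such an adversary, the two resources together are no better than the better one alone.

## 4. Replacing Tests by a Burn-in

A fast-forwarded example need not be tested, because its label soon arrives for free.

**Theorem 4.1.** *Let $d\le M$ and $L=M$. The minimax expected regret with budgets $(0,B)$ is $\asymp F(M,B)+D$.*

In particular, if $D\le\sqrt{Md}$, moving $O(\sqrt{Md}+Dd)$ examples to the front gives regret $O(\sqrt{Md})$ without buying any label. The moved examples are chosen at random, without looking at $\mathbf X$.

## A. Proof of Theorem 3.4

Write $\mathrm{kl}(q',q)$ for the relative entropy between two Bernoulli laws. To obtain the tail bound, we analyze one step when the coin has an arbitrary bias $q'$.

**Lemma A.1.** *Let $p,u\in\Delta_N$ have full support, $\ell\in[0,1]^N$, and $Z\sim\mathrm{Bernoulli}(q')$. Put $\alpha=\eta/q\le\frac12$ and $\theta=\alpha Z$. Define $u'(j)=u(j)f_j$ and $p'(j)=p(j)g_j$, where*

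$$f_j=1+(\theta-\alpha q')\big(\langle u,\ell\rangle-\ell(j)\big),\qquad g_j=1+\theta\big(\langle p,\ell\rangle-\ell(j)\big).$$

*Then $u'$ and $p'$ are distributions with full support, $\mathbb Eu'=u$, and*

$$\mathbb E\,\mathrm{KL}(u'\|p')\le(1+\beta)\mathrm{KL}(u\|p)-\eta\langle p-u,\ell\rangle+2\eta^2\langle u,\ell\rangle+2\,\mathrm{kl}(q',q).$$

*Proof.* We have $f_j,g_j\ge\frac12$, both vectors sum to one, and $\mathbb Ef_j=1$. This proves the first two claims, and also gives

$$\mathbb E\,\mathrm{KL}(u'\|p')=\mathrm{KL}(u\|p)+\mathbb E\sum_ju(j)f_j\ln(f_j/g_j).$$

For $f,g\ge\frac12$, Taylor's theorem gives $f\ln(f/g)\le(f-g)+(f-g)^2$. Put $\Delta=\langle p-u,\ell\rangle$ and $s_j=\langle u,\ell\rangle-\ell(j)$. Then

$$f_j-g_j=-\alpha q's_j-\theta\Delta,\qquad\sum_ju(j)s_j=0.$$

With $z=-\alpha\Delta$ and $V=\sum_ju(j)s_j^2\le\langle u,\ell\rangle$, we obtain

$$\mathbb E\,\mathrm{KL}(u'\|p')\le\mathrm{KL}(u\|p)+q'(z+z^2)+\alpha^2q'^2V.\tag{2}$$

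The variational formula for relative entropy gives $q'x\le\mathrm{kl}(q',q)+q(e^x-1)$ for all real $x$. Take $x=z+z^2$. Since $|z|\le\frac12$, we have $e^x-1\le x+x^2\le z+4z^2$. Pinsker's inequality gives $\Delta^2\le\mathrm{KL}(u\|p)/2$. Therefore

$$q'(z+z^2)\le\mathrm{kl}(q',q)-\eta\Delta+\frac{4\eta^2}{q}\Delta^2\le\mathrm{kl}(q',q)-\eta\Delta+\beta\,\mathrm{KL}(u\|p).$$

Pinsker's inequality also gives $q'^2\le2q^2+2(q'-q)^2\le2q^2+\mathrm{kl}(q',q)$. Hence $\alpha^2q'^2V\le2\eta^2\langle u,\ell\rangle+\mathrm{kl}(q',q)$. Substitute both bounds into (2). ∎

*Proof of Theorem 3.4.* Let $P$ be the law of the coins $(Z_t)$, and let $P'\ll P$ be any other law, with expectation $\mathbb E'$. Let $q'_t=P'(Z_t=1\mid Z_1,\dots,Z_{t-1})$ and $c_t=\mathbb E'\,\mathrm{kl}(q'_t,q)$. By the chain rule, $\sum_tc_t=\mathrm{KL}(P'\|P)$.

**One block.** Number the block's rounds $1,\dots,n$, where $n\le D$. Let $\pi$ be its anchor, $\Lambda=\sum_{t\le n}\ell_t$, and $u(j)\propto\pi(j)e^{-\lambda\Lambda(j)}$. Both $\pi$ and $u$ are deterministic, and

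$$\mathrm{mix}:=-\frac1\lambda\ln\sum_j\pi(j)e^{-\lambda\Lambda(j)}=\langle u,\Lambda\rangle+\frac{\mathrm{KL}(u\|\pi)}\lambda.$$

Set $u_1=u$. Obtain $u'_t$ from $u_t$ as in Lemma A.1 with bias $q'_t$, and put $u_{t+1}=(u'_t+\beta u)/(1+\beta)$. By induction, $\mathbb E'u_t=u$. Define

$$\Phi_t=\mathbb E'\,\mathrm{KL}(u_t\|p_t),\qquad\Phi'_t=\mathbb E'\,\mathrm{KL}(u'_t\|p'_t),$$

$$e_t=-\eta\,\mathbb E'\langle p_t,\ell_t\rangle+(\eta+2\eta^2)\langle u,\ell_t\rangle+2c_t.$$

Lemma A.1 and the joint convexity of relative entropy give, respectively,

$$\Phi'_t\le(1+\beta)\Phi_t+e_t,\qquad(1+\beta)\Phi_{t+1}\le\Phi'_t+\beta\Phi_1.$$

Chaining these inequalities yields $0\le\Phi'_n\le(1+\beta n)\Phi_1+\sum_te_t$. Since $\Phi_1=\mathrm{KL}(u\|\pi)$ and $(1+\beta n)/\eta\le1/\lambda$,

$$\mathbb E'\sum_{t\le n}\langle p_t,\ell_t\rangle\le(1+2\eta)\,\mathrm{mix}+\frac2\eta\sum_{t\le n}c_t.$$

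**All blocks.** Over the odd blocks, the values of $\mathrm{mix}$ telescope to at most the loss of $b$ on those blocks plus $\ln N/\lambda$. The same holds for the even blocks. Since $\eta\le\frac12$,

$$\mathbb E'\,\mathrm{REG}\le2\eta L^*+\frac{4\ln N}\lambda+\frac2\eta\mathrm{KL}(P'\|P)=G+\frac2\eta\mathrm{KL}(P'\|P).\tag{3}$$

Taking $P'=P$ gives the bound in expectation. Now suppose that the event $\{\mathrm{REG}>G+\frac2\eta\ln\frac1\rho\}$ had probability greater than $\rho$. Conditioning $P$ on it would give a law $P'$ with $\mathrm{KL}(P'\|P)<\ln\frac1\rho$, contradicting (3). ∎

## B. Proof of Theorem 3.1

We first tune the last stage for a sequence whose length is known only roughly.

**Lemma B.1.** *For every $n_0\ge d$ and $S\ge0$, there is a learner whose expected regret on every sequence of any length $n$ is $\lesssim(1+n/n_0)F(n_0,S)$. It tests by independent coins of a common bias at most $S/n_0$. Its mixture in each round depends only on earlier rounds.*

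*Proof.* Write $H=H(n_0)$. Suppose first that the minimum in $F$ is attained by its first entry. If $H=D$, use (H1) with $\eta=\sqrt{Dd/n_0}$. Otherwise $F(n_0,S)\ge n_0$, and any fixed mixture will do. Neither choice makes tests.

In the remaining case put $q=\min\{1,S/n_0\}$. If $H=n_0/d$, use (H2) with $\eta=\sqrt{dq/n_0}$. The regret is $\lesssim(1+n/n_0)\sqrt{n_0d/q}$, and $\sqrt{n_0d/q}\le\sqrt{n_0d}+d\sqrt{n_0H/S}$.

If $H=D$, use AnchoredHedge with $\eta=\min\{q/2,\sqrt{d/n_0},\sqrt{q/D}\}$. As the best loss is at most $n$, Theorem 3.4 gives regret

$$\lesssim\eta n+\frac d\eta\lesssim\Big(1+\frac n{n_0}\Big)\sqrt{n_0d}+\frac dq+d\sqrt{\frac Dq}.$$

This is the claim when $q=S/n_0$. When $q=1$, the last two terms are each at most $\sqrt{n_0d}$, because $D\le n_0/d$. ∎

**Lemma B.2.** *Step 1 of Screen is always feasible. For both versions, and for every expert $j$ with total loss $L_j$,*

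$$\mathbb E[\text{regret to }j\text{ on kept rounds}]\le\frac{\tau\ln(2N)}{\ln(\Gamma/2)},\qquad\mathbb E[\#\text{passes}]\le2\Gamma\big(L_j+\tau\ln(2N)\big).$$

*Proof.* By the minimax theorem, it suffices to find, for each distribution of $y$, one action under which no weight increases in expectation.

If some label $z$ has probability at least $1-1/\Gamma$, predict it. Only the weights $w_j$ with $X_{t,j}\ne z$ change. Their expected multiplier is at most $\frac2\Gamma+\frac1\Gamma\cdot\frac\Gamma2\le1$.

Otherwise, pass. Every expert then errs with probability at least $1/\Gamma$. Only the weights $w'_j$ change, and their expected multiplier is at most $e^{1/(2\Gamma)}\big(1-(1-e^{-1})/\Gamma\big)\le1$.

So step 1 is feasible, and the total weight is a supermartingale starting at $2N$. Let $Z_t$ indicate an update, and evaluate $r$ and $v$ at $(z_t,y_t)$. Jensen's inequality, applied to the final $w_j$ and $w'_j$, gives

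$$\ln(\Gamma/2)\,\mathbb E\sum_tZ_tr_{t,j}\le\ln(2N),\qquad\mathbb E\sum_tZ_tv_{t,j}\le\ln(2N).$$

In the testing version, $Z_t$ is independent of $z_t$ and has mean $1/\tau$. In the waiting version, we sum over the $D=\tau$ copies. In both cases, $\mathbb E\sum_tr_{t,j}\le\tau\ln(2N)/\ln(\Gamma/2)$ and $\mathbb E\sum_tv_{t,j}\le\tau\ln(2N)$. Finally, $\sum_tv_{t,j}\ge\#\text{passes}/(2\Gamma)-L_j$. ∎

*Proof of Theorem 3.1.* Each stage uses its own randomness and ignores the tests of other stages. Conditionally on the earlier stages, it therefore faces a fixed subsequence. Delays counted within a subsequence are still at most $D$.

The first screen is the waiting version if $T=D$. Otherwise it is the testing version with $\tau=3M/Q$. Either way $\tau\le3T$, and it makes at most $Q/3$ tests in expectation.

**Case $\kappa<1$.** Use only this screen, with $\Gamma=4$.

**Case $\kappa\ge1$.** Give the first screen $\Gamma=4+\sqrt\kappa$. By Lemma B.2, its expected regret to $b$ is $\lesssim dT/\ln(2+\kappa)$. Its expected number of passes is at most

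$$M_1:=2\Gamma\big(L+3T\ln(2N)\big)\lesssim QT/\sqrt\kappa.$$

Send these passes to a second screen, with $\Gamma=4$ and $\tau=\max\{1,3M_1/Q\}\lesssim1+T/\sqrt\kappa$. It makes at most $Q/3$ tests in expectation.

In both cases the last screen has $\Gamma=4$ and a parameter $\tau_*$ with

$$d\tau_*\lesssim d+\frac{dT}{\ln(2+\kappa)}.\tag{4}$$

Its expected regret to $b$ is $\lesssim d\tau_*$. Its expected number of passes is at most $n_0:=8(L+\tau_*\ln(2N))$.

Send these passes to the learner of Lemma B.1 with $S=Q/3$. That learner makes at most $Q/3$ tests in expectation, and its expected regret is $\lesssim F(n_0,Q/3)$. By (1), this is $\lesssim F(L,Q)$ if $L\ge d\tau_*$, and $\lesssim d\tau_*$ otherwise. Adding the stages, and using (4) and $d\le F(L,Q)$, completes the proof. ∎

### B.1. Proof of Corollary 3.3

If $Q\ge\max\{\sqrt{Ld},\,dH(L)\}$, then $F(L,Q)\le3\sqrt{Ld}$. Since $dH(L)=\min\{Dd,L\}$, this condition holds in (a) and (b). In both parts $dT\le\sqrt{Ld}$, so Theorem 3.1 applies. If the stated budget exceeds $M$, test everything and use (H3).

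For (c), if $M<10\zeta L$, apply (b). Otherwise run the burn-in of Theorem 2.1, predicting its examples with (H3). If $|\mathrm{PoC}(V)|>20\zeta L$, stop testing and predict arbitrarily. If not, apply (b) with horizon $20\zeta L$ to the unplayed examples in $\mathrm{PoC}(V)$, and follow the unanimous prediction of $V$ elsewhere. The unanimous rounds add no regret when $b\in V$. Failure of the burn-in adds at most $1$ in expectation.

For the converse, Theorem 3.2 forces the minimum in $F(L,S)$ to be $O(C\sqrt{Ld})$. When $H(L)$ is large, the first entry is too big. So both summands of the second entry are $O(C\sqrt{Ld})$, which gives the bound on $S$. For tests placed by coins of bias $q$, take $S=qL$. ∎

## C. Proof of Theorem 3.2

Call an example *exposed* if it is tested or fast-forwarded. Both constructions use blocks of $h\le D$ consecutive examples. The members of a block that are not fast-forwarded occupy at most $D$ consecutive steps after the burn-in. Hence:

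> $(*)$ Until a block has been completely played, the only labels of that block known to the learner are those of exposed examples already played.

Unused experts are duplicates. On unused examples, all experts are correct. We draw the labels at random and bound the average regret.

### C.1. The Cost of Noise

Use labels $\pm1$, and identify a prediction with its mean $\hat y_t\in[-1,1]$. Its loss is $(1-\hat y_ty_t)/2$.

Let $H=H(L)$, $h=\lfloor H\rfloor$ and $k=\lfloor L/(dh)\rfloor$. Then $h\ge H/2$ and $L/2\le dkh\le L$. Split the first $dkh$ examples into $d$ groups of $k$ blocks. The experts are the $2^d$ sign patterns that are constant on each group, so $L^*\le L$ always.

Each block $I$ receives an independent fair sign $\sigma_I$. Given the signs, the labels in $I$ are independent with mean $\delta\sigma_I$, where $0\le\delta\le\frac12$.

**The best expert.** Its correlation with the labels is the sum over groups of $|\sum_ty_t|$. By Jensen's and Khintchine's inequalities, the expectation of this sum is at least $\delta hd\sqrt{k/2}$.

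**The learner.** Fix a block $I$. Condition on $\omega$, consisting of the learner's random bits and all labels outside $I$. This is independent of $\sigma_I$.

Let $\mathcal T$ list the labels of the exposed examples of $I$ in order of play. By $(*)$, each prefix of $\mathcal T$ determines which example of $I$ is exposed next, if any. So, given $\sigma_I$, the list $\mathcal T$ is a stopped i.i.d. sequence. Every prediction in $I$ is a function of $\mathcal T$.

Let $\nu_I=\mathbb E[|\mathcal T|\mid\omega]$. Whether $\mathcal T$ is empty is determined by $\omega$. Thus $\nu_I=0$ or $\nu_I\ge1$, and so $\sqrt{\nu_I}\le\nu_I$.

Let $P_\pm$ be the law of $\mathcal T$ given $\sigma_I=\pm1$. By the chain rule,

$$\mathrm{KL}(P_\pm\|P_\mp)=\delta\ln\frac{1+\delta}{1-\delta}\cdot\mathbb E_\pm|\mathcal T|\le4\delta^2\,\mathbb E_\pm|\mathcal T|.$$

Averaging Pinsker's inequality over the two directions gives $\mathrm{TV}(P_+,P_-)\le\delta\sqrt{2\nu_I}$. For $t\in I$, the prediction $\hat y_t$ does not use $y_t$. Therefore

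$$\mathbb E[\hat y_ty_t\mid\omega]=\delta\,\mathbb E[\hat y_t\sigma_I\mid\omega]\le\delta\,\mathrm{TV}(P_+,P_-)\le\delta^2\sqrt{2\nu_I}.$$

There are $dk$ blocks, and $\sum_I\mathbb E\nu_I\le S$. By $\sqrt{\nu_I}\le\nu_I$ and by Cauchy–Schwarz,

$$\sum_I\mathbb E\sqrt{\nu_I}\le W:=\min\{S,\sqrt{dkS}\}.$$

**The regret.** Combining the two sides,

$$\mathbb E\,\mathrm{REG}\ge\frac{\delta h}2\Big(d\sqrt{k/2}-\sqrt2\,\delta W\Big).$$

Take $\delta=\min\{\frac12,\,d\sqrt k/(4W)\}$. Then

$$\mathbb E\,\mathrm{REG}\gtrsim\min\Big\{hd\sqrt k,\ \frac{hd^2k}{W}\Big\}\gtrsim\min\Big\{\sqrt{LdH},\ \frac{Ld}S+d\sqrt{\frac{LH}S}\Big\}.$$

If instead $\delta=0$, the learner's expected correlation is zero, and the best expert's is at least $d\sqrt{kh/2}\ge\sqrt{Ld}/2$. The larger of the two bounds is $\gtrsim F(L,S)$.

### C.2. The Cost of Search

If $M<5S$, the additional term is $O(d)=O(F(L,S))$. So assume $M\ge5S$, and put

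$$m_0=\min\{4S,\lceil(16S/d)^2\rceil\},\qquad k=\Big\lfloor\frac{\ln N}{\ln(m_0+1)}\Big\rfloor.$$

Then $1\le k\le d$ and $k\gtrsim d/\ln(2+S/d)$. Also $km_0\ge4S$. This is clear if $m_0=4S$. Otherwise it follows from $\ln(1+m_0)\le\sqrt{m_0}$, which gives $k\ge d/(4\sqrt{m_0})$.

Let $m=\lceil4S/k\rceil\le m_0$, so that $4S\le km\le5S$. Let $h=\min\{D,\lfloor M/(5S)\rfloor\}$.

Use labels $\{0,1\}$ and $k$ stages of $m$ blocks. For each $J\in\{0,\dots,m\}^k$, there is an expert that predicts $1$ exactly on block $J_g$ of each stage $g$, where $J_g=0$ means no block. This takes $(m+1)^k\le N$ experts. The labels follow a random such expert, so $L^*=0$. Its coordinates are independent, equal to $0$ with probability $\frac12$ and otherwise uniform on $[m]$.

Fix a stage $g$, and condition on the learner's bits and the other coordinates. Consider the run with $J_g=0$. Let $U$ be the set of blocks of this stage containing an exposed example. Let $a_j$ be the total probability that the learner puts on label $1$ in block $j$.

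If $j\notin U$, then by $(*)$ the run with $J_g=j$ is identical through the end of block $j$. So the conditional expected loss in this stage is at least

$$\frac12\sum_ja_j+\frac1{2m}\sum_{j\notin U}(h-a_j)\ge\frac h2\Big(1-\frac{|U|}m\Big).$$

Since $J_g=0$ has probability $\frac12$, the mean of $|U|$ is at most twice the expected number of exposed examples in stage $g$. Summing over stages,

$$\mathbb E\,\mathrm{REG}\ge\frac h2\Big(k-\frac{2S}m\Big)\ge\frac{hk}4\gtrsim\frac{d\min\{D,M/S\}}{\ln(2+S/d)}.$$

The harder of the two constructions gives the sum of the two bounds, up to a factor of two. ∎

## D. Proof of Theorem 4.1

**Lower bound.** Theorem 3.2 gives $F(M,B)$. Next take two constant experts, and let all labels equal one fair random bit. The first $D$ predictions are made without seeing any label, so the expected regret is at least $D/2$.

**Upper bound.** Let $\mathcal A$ be the learner of Lemma B.1 with $n_0=M$ and $S=B$, and let $q$ be the bias of its coins. Set aside the first $D$ examples as a buffer. Group the rest into consecutive pairs, with at most one left over. Predicting arbitrarily on the buffer and the leftover costs at most $D+1$.

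Choose a uniformly random *representative* in each pair, and draw all of $\mathcal A$'s coins $Z_i$ in advance. The burn-in plays the representatives with $Z_i=1$, in uniformly random order. Its expected length is at most $qM\le B$.

Now simulate $\mathcal A$ on the sequence of all representatives. Use its mixture $p_i$ on the unplayed members of pair $i$. The simulation has every label that it needs:

- All burn-in labels have arrived by the end of the buffer. They answer $\mathcal A$'s tests.
- Each pair retains an unmoved member. So the representative of pair $i-D$ is played at least $D$ steps before the remaining members of pair $i$.

The mixture $p_i$ is independent of $Z_i$ and of the choice of representative in pair $i$. Each member of the pair remains with probability $1-q/2$. Hence the expected regret to $b$ on these examples is $2-q$ times $\mathcal A$'s expected regret to $b$ on the representatives. This is $\lesssim F(M,B)$.

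It remains to predict during the burn-in. Condition on its set of $n$ examples. Predict arbitrarily for the first $D$ steps. At step $m+D$, follow the best expert on the first $m$ examples.

Given those $m$ examples, the current one is uniform among the other $n-m$. So the expected excess loss over $b$ is at most twice the expected largest difference, over experts, between the average losses on these two sets. By Hoeffding's (1963) bound for sampling without replacement, this is

$$\lesssim\sqrt{d/m}+\sqrt{d/(n-m)}.$$

Summing over $m$ bounds the burn-in regret by $D+O(\sqrt{nd})\lesssim D+F(M,B)$. ∎

## E. Proof of Proposition 3.5

Use the two constant experts with labels $\pm1$. If $M<4(Q+1)$, independent fair labels give regret $\gtrsim\sqrt M$, which suffices.

Otherwise let $h=\min\{D,\lfloor M/(4Q+4)\rfloor\}$, and use $k=\lfloor M/h\rfloor\ge4Q$ blocks of length $h$. On leftover rounds, make both experts correct. In each block, repeat a fresh fair sign until the learner tests in that block. After that test, use independent fair signs.

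Given what the learner has seen, every label is fair. So its expected correlation with the labels is zero.

The block sums are martingale differences bounded by $h$, and an untested block has sum $\pm h$. Their total $Y$ therefore satisfies $\mathbb EY^2\ge h^2(k-Q)\ge h^2k/2$. Azuma's inequality gives $\mathbb EY^4\lesssim h^4k^2$. By Hölder's inequality,

$$\mathbb E\,\mathrm{REG}=\tfrac12\,\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\gtrsim h\sqrt k\gtrsim\min\Big\{\sqrt{MD},\ \frac M{\sqrt{Q+1}}\Big\}.\qquad∎$$
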